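# Posterior Means in the Markov Switching Smooth Transition GARCH Model: Lower Bounds and Spurious Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov switching smooth transition GARCH model has been estimated by posterior means and ranked by the deviance information criterion (DIC). We prove lower bounds for this procedure when the returns come from a stable Gaussian Markov switching GARCH process with no asymmetry. The number of regimes is known, the true parameter is interior, and the prior is compactly supported, keeps the GARCH coefficients away from zero and excludes label switching. If the logistic slopes have a uniform prior on $(0,\Gamma]$, the density forecast at the posterior mean has loss of exact order $(\log T)^{-4}$ instead of $1/T$. DIC then prefers the asymmetric model by a margin of order $T/(\log T)^4$. Both limit laws are explicit. For a general slope prior $\mu$, under a mild nondegeneracy condition, we find the exact orders, and show that DIC selects the spurious asymmetry with probability tending to one if and only if $\int\gamma^{-2}\mu(d\gamma)=\infty$. A weighted average of the same posterior draws restores the parametric rate.

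## 1 Introduction

The ARCH and GARCH models of Engle [6] and Bollerslev [3] have been extended both by switching regimes and by asymmetric responses to news. Haas et al. [9] let a hidden Markov chain choose among several parallel GARCH recursions (MS-GARCH). González-Rivera [8] and Lubrano [10] let the ARCH coefficient vary smoothly with the last return. Alemohammad, Rezakhah and Alizadeh [1] joined the two ideas in the MS-STGARCH model and gave a stability condition. They estimate the model by posterior means under uniform and beta priors, and their evidence of better in-sample fit is a smaller DIC than that of MS-GARCH.

DIC, due to Spiegelhalter et al. [12], evaluates the likelihood at the posterior mean. Its penalty can be negative when that point fits badly; see [12], Celeux et al. [4] and, recently, Xiao and Rabe-Hesketh [17]. The closest theory is that of Watanabe [15, 16]. He derived the marginal likelihood of singular models such as the regression $a\tanh(bx)$, including its logarithmic factors, and showed that DIC differs from cross-validation in singular models. That theory concerns independent observations, priors that are an analytic function times a positive smooth one, and likelihoods with high moments. We know of no earlier work that gives the rate or the limit law of DIC in a smooth transition model under symmetry, or that characterizes the priors for which it diverges.

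In this paper we obtain these results for MS-STGARCH with any number of regimes. The only moment assumption is the stability condition of [1].

The mechanism is as follows. If $c$ is the size of the asymmetry and $\gamma$ is the slope, symmetric data force the product $c\gamma$ to be of order $T^{-1/2}$. The posterior spreads along both arms of the set $c\gamma=0$. Under uniform priors, the posterior means of $c$ and $\gamma$ are each of order $1/\log T$. Their product is far larger than $T^{-1/2}$, so the posterior mean fits much worse than a typical posterior draw, and DIC rewards this lack of fit. Thus the procedure of [1] admits no general guarantee of root-$T$ accuracy, or even of a polynomial rate.

Section 2 states the model and the assumptions, and Section 3 expands the likelihood. Section 4 gives the lower bounds for estimation. Section 5 treats DIC, forecasting and a remedy, and Section 6 discusses the scope of the results. The proofs are in the appendices.

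## 2 The model and the prior

The MS-STGARCH model with $K\ge1$ regimes is

$$y_t=\varepsilon_t\sqrt{H_{Z_t,t}},\qquad H_{j,t}=a_{0j}+\big[a_{1j}(1-w_{j,t-1})+a_{2j}w_{j,t-1}\big]y_{t-1}^2+b_jH_{j,t-1},\tag{2.1}$$

where $w_{j,t-1}=(1+e^{-\gamma_jy_{t-1}})^{-1}$. The $\varepsilon_t$ are independent standard normal variables, and $\{Z_t\}$ is an independent Markov chain with transition matrix $P=(p_{ij})$. Put

$$a_j=\frac{a_{1j}+a_{2j}}2,\qquad c_j=\frac{a_{1j}-a_{2j}}2,\qquad u_j=c_j\gamma_j,\qquad g_\gamma(y)=\frac{y^2\tanh(\gamma y/2)}{\gamma},$$

with $g_0(y)=y^3/2$. Then

$$H_{j,t}=a_{0j}+a_jy_{t-1}^2-u_jg_{\gamma_j}(y_{t-1})+b_jH_{j,t-1}.\tag{2.2}$$

The polynomial limit at zero slope is the device of Luukkonen et al. [11].

Let $\psi\in\mathbb R^q$ collect the $a_{0j},a_j,b_j$ and the free entries of $P$, and let $\theta=(\psi,c,\gamma)$. MS-GARCH is the submodel $c=0$.

**Assumption 1 (prior).** Under the prior $\Pi$ the following are independent.

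- The vector of intercepts is uniform on a compact convex set $\mathcal A\subset(0,\infty)^K$.
- Each $a_{1j}$ and $a_{2j}$ is uniform on a compact interval, $\mathcal A_{1j}$ or $\mathcal A_{2j}$, in $(0,\infty)$.
- Each $b_j$ is uniform on a compact interval in $(0,1)$.
- Each row of $P$ has a Dirichlet law, which is a beta law when $K=2$.
- Each $\gamma_j$ has law $\mu$, an arbitrary probability measure on a bounded interval $(0,\Gamma]$.

MS-GARCH receives the same prior for $a_{0j}$, $b_j$ and $P$, with $a_j$ uniform on $\mathcal A_{1j}\cap\mathcal A_{2j}$. We write $\Theta$ for the compact convex parameter set given by the ranges above, with all stochastic matrices $P$ and all $\gamma\in[0,\Gamma]^K$.

**Assumption 2 (data).** The returns form the stationary MS-GARCH process with parameter $\psi^0$, and the following hold.

- All $p_{ij}^0$ are positive, and the other true parameters are interior to the ranges of the MS-GARCH prior.
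- The true intercepts are distinct, and no other ordering of them belongs to $\mathcal A$.
- The stability condition $\rho(C)<1$ of [1, Theorem 3.1] holds. Here $\rho$ is the spectral radius, and the $(k,j)$ block of $C$ is $\Pr(Z_{t-1}=j\mid Z_t=k)\,(a^0e_j'+\operatorname{diag}b^0)$, with $a^0=(a_1^0,\dots,a_K^0)'$ and $e_j$ the $j$th unit vector.

The second item excludes label switching. It holds, for example, if the prior orders the intercepts. Both assumptions are in force throughout.

At $a_j=a_j^0$ the admissible values of $c_j$ form an interval

$$J_j=\{c:\ a_j^0+c\in\mathcal A_{1j},\ a_j^0-c\in\mathcal A_{2j}\}=[-c_j^-,c_j^+],\qquad c_j^\pm>0 .$$

The lower bounds use one more condition.

**Condition (N).** Either $c_j^+\ne c_j^-$ for some $j$, or near zero $\mu$ has a density between two positive multiples of $\gamma^{\nu-1}$, for some $\nu>0$.

The first alternative holds, whatever $\mu$ is, when both endpoints of $\mathcal A_{1j}$ exceed the corresponding endpoints of $\mathcal A_{2j}$. This agrees with the advice in [1] to give $a_{1j}$ the higher prior. The second alternative covers the uniform law on $(0,\Gamma]$.

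We write $X_T\asymp_Px_T$ if, for every $\eta>0$, there is an $M$ with $\liminf\Pr(M^{-1}\le X_T/x_T\le M)\ge1-\eta$. The symbol $\Rightarrow$ denotes convergence in law.

## 3 Statistical properties of the likelihood

### 3.1 Stability and conditional density

**Remark 3.1.** The process in Assumption 2 exists and is ergodic. Its law is invariant under $y\mapsto-y$, and $E|y_t|^{2+\eta}<\infty$ for some $\eta>0$.

*Proof.* See Appendix A.

Let $\varphi(\cdot;H)$ be the $N(0,H)$ density. As in [1], the predictive density and the regime probabilities are computed from

$$f_t(y;\theta)=\sum_j\alpha_j^{(t)}\varphi(y;H_{j,t}),\qquad \beta_{j,t}=\frac{\alpha_j^{(t)}\varphi(y_t;H_{j,t})}{f_t(y_t;\theta)},\qquad \alpha_k^{(t+1)}=\sum_j\beta_{j,t}p_{jk}.\tag{3.1}$$

The log likelihood $L_T(\theta)$ of $Y=(y_1,\dots,y_T)$ uses positive starting values $H_{j,1}$ and $\alpha_j^{(1)}$ that do not depend on $\theta$.

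When $P$ has positive entries, the recursions also have a stationary version, constructed in Appendix B. For this version put $\ell_t(\theta)=\log f_t(y_t;\theta)$ and

$$\mathcal K(\theta)=E[\ell_t^0-\ell_t(\theta)],$$

where a superscript $0$ denotes the value at the truth. Thus $\mathcal K(\theta)$ is the mean Kullback–Leibler loss of the one-step density forecast made with $\theta$.

### 3.2 Quadratic expansion

Put $\vartheta=(\psi-\psi^0,u)$, $z=\sqrt T\,\vartheta$ and $\Lambda_T(\theta)=L_T(\theta)-L_T^0$.

**Theorem 3.1.** *There are positive definite matrices $\mathbf I(\gamma)=\operatorname{diag}(I_\psi,I(\gamma))$, continuous on $[0,\Gamma]^K$, and random functions $\mathbf S_T(\gamma)=(S_{\psi,T},S_{1,T}(\gamma_1),\dots,S_{K,T}(\gamma_K))$ with the following properties.*

*(a) $\mathbf S_T\Rightarrow\mathbf S=(S_\psi,S_1,\dots,S_K)$ in the uniform norm. The limit is a continuous centred Gaussian process, and $\mathbf S(\gamma)$ has covariance $\mathbf I(\gamma)$. Given the functions $S_i$, $i\ne j$, the variable $S_j(0)$ has positive conditional variance.*

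*(b) For every sequence $\delta_T\to0$, almost surely and uniformly on $\{\theta\in\Theta:|\vartheta|\le\delta_T\}$,*

$$\Lambda_T(\theta)=z'\mathbf S_T(\gamma)-\tfrac12z'\mathbf I(\gamma)z+o(1+|z|^2),\qquad \mathcal K(\theta)=\tfrac12\vartheta'\mathbf I(\gamma)\vartheta+o(|\vartheta|^2).$$

*(c) There are $\kappa>0$ and $M_T=O_P(1)$ such that, with probability tending to one, $\Lambda_T(\theta)\le M_T-\kappa|z|^2$ on all of $\Theta$.*

*Proof.* See Appendix B.

Below, $S(\gamma)=(S_1(\gamma_1),\dots,S_K(\gamma_K))'$.

## 4 Estimation

Let $\hat\theta=E[\theta\mid Y]$ be the posterior mean. The change from $(a_{1j},a_{2j})$ to $(a_j,c_j)$ is linear, so this is the estimator of [1]. The asymmetry that it inserts into (2.2) is $\hat u_j=\hat c_j\hat\gamma_j$, and the true value is zero.

### 4.1 General slope priors

The error is governed by the deterministic ratio

$$r_T=\frac{\int(\gamma\vee T^{-1/2})^{-2}\,\mu(d\gamma)}{\left(\int(\gamma\vee T^{-1/2})^{-1}\,\mu(d\gamma)\right)^2}.$$

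**Theorem 4.1.** *For every $\mu$, we have $\hat\psi-\psi^0=O_P(T^{-1/2})$, $\hat u=O_P(r_T/\sqrt T)$ and $r_T=o(\sqrt T)$.*

*(i) If $\int\gamma^{-2}d\mu<\infty$, then $r_T$ is bounded.*

*(ii) If $\int\gamma^{-2}d\mu=\infty$, then $r_T\to\infty$, and under (N)*

$$|\hat u|\asymp_P r_T/\sqrt T .$$

*Proof.* See Appendix C.

**Remark 4.1.** The lower bound persists under a small genuine leverage effect. Suppose that after time $1$ the variances are updated with $\psi^0$, fixed slopes in $(0,\Gamma]$ and $c_j=\tau_j/\sqrt T$, where $\tau_j>0$. Apply Theorem 3.1(b) with the true starting values. The log likelihood ratio converges to a law $N(-\sigma^2/2,\sigma^2)$, so the two sequences of models are mutually contiguous by Le Cam's first lemma [14]. Part (ii) therefore remains true, while the true $u$ is only $O(T^{-1/2})$.

### 4.2 The uniform prior

Let $\Phi$ be the standard normal distribution function, and define

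$$\omega(\gamma)=\frac{\exp\{\frac12S(\gamma)'I(\gamma)^{-1}S(\gamma)\}}{\sqrt{\det I(\gamma)}},\qquad R_j=\int_0^\Gamma\frac{\omega(xe_j)}{\omega(0)}\,dx>0,$$

$$V_j=-c_j^-+(c_j^++c_j^-)\,\Phi\!\left(\frac{[I(0)^{-1}S(0)]_j}{\sqrt{[I(0)^{-1}]_{jj}}}\right).$$

**Theorem 4.2.** *If $\mu$ is uniform on $(0,\Gamma]$, then, jointly in $j$,*

$$\tfrac12(\log T)\,(\hat c_j,\hat\gamma_j)\Rightarrow(V_j,R_j).$$

*Each $V_j$ is uniformly distributed on $J_j$.*

*Proof.* See Appendix C.

Thus the rescaled estimate of $c_j$ converges in law to the prior of $c_j$ given $a_j=a_j^0$. For later use, put

$$\Delta=16\sum_{i,j}I_{ij}(0)\,V_iR_iV_jR_j .$$

This variable is positive almost surely.

## 5 Performance of the fitted model

### 5.1 In-sample performance

The criterion used in [1] is

$$\mathrm{DIC}=2L_T(\hat\theta)-4E[L_T(\theta)\mid Y],\tag{5.1}$$

and the model with the smaller value is selected. Write $\mathrm{DIC}_1$ for MS-STGARCH and $\mathrm{DIC}_0$ for MS-GARCH.

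**Theorem 5.1.**

*(i) If $\int\gamma^{-2}d\mu<\infty$, then $\mathrm{DIC}_0-\mathrm{DIC}_1=O_P(1)$ and $\liminf\Pr(\mathrm{DIC}_0<\mathrm{DIC}_1)>0$.*

*(ii) If $\int\gamma^{-2}d\mu=\infty$ and (N) holds, then $\mathrm{DIC}_0-\mathrm{DIC}_1\asymp_Pr_T^2$.*

*(iii) If $\mu$ is uniform on $(0,\Gamma]$, then*

$$\frac{(\log T)^4}{T}\,(\mathrm{DIC}_0-\mathrm{DIC}_1)\Rightarrow\Delta .$$

*In particular, under (N), DIC selects MS-STGARCH with probability tending to one if and only if $\int\gamma^{-2}d\mu=\infty$.*

*Proof.* See Appendix D.

This failure is much stronger than the usual overfitting of criteria such as AIC, which occurs with a limiting probability below one. In case (iii), no added penalty of order $T^{1-\eta}$ with $\eta>0$ can correct it.

### 5.2 Out-of-sample forecasting performance

**Theorem 5.2.** *The forecast at the MS-GARCH posterior mean has loss $O_P(1/T)$. For MS-STGARCH the following hold.*

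*(i) If $\int\gamma^{-2}d\mu<\infty$, then $\mathcal K(\hat\theta)=O_P(1/T)$.*

*(ii) If $\int\gamma^{-2}d\mu=\infty$ and (N) holds, then $\mathcal K(\hat\theta)\asymp_Pr_T^2/T$, and*

$$\mathrm{DIC}_0-\mathrm{DIC}_1=2T\,\mathcal K(\hat\theta)\,(1+o_P(1)).\tag{5.2}$$

*(iii) If $\mu$ is uniform on $(0,\Gamma]$, then $(\log T)^4\,\mathcal K(\hat\theta)\Rightarrow\Delta/2$.*

*Proof.* See Appendix D.

By (5.2), DIC measures the difference in forecasting performance with the right size and the wrong sign. Table 1 evaluates $r_T$ for slope densities comparable to $\gamma^{\nu-1}$ near zero. Within this family the uniform case $\nu=1$ is the worst.

**Table 1.** Orders in probability.

| Exponent | $\mathrm{DIC}_0-\mathrm{DIC}_1$ | $\mathcal K(\hat\theta)$ |
|---|---|---|
| $0<\nu<1$ | $T^{\nu}$ | $T^{\nu-1}$ |
| $\nu=1$ | $T/(\log T)^4$ | $(\log T)^{-4}$ |
| $1<\nu<2$ | $T^{2-\nu}$ | $T^{1-\nu}$ |
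| $\nu=2$ | $(\log T)^2$ | $(\log T)^2/T$ |
| $\nu>2$ | $O_P(1)$ | $O_P(1/T)$ |

### 5.3 A remedy

Let $\tilde\theta$ agree with $\hat\theta$, except that the ARCH coefficients are averaged with the slope as weight:

$$\tilde a_{ij}=\frac{E[\gamma_ja_{ij}\mid Y]}{E[\gamma_j\mid Y]},\qquad i=1,2 .$$

**Theorem 5.3.** *For every $\mu$, we have $\mathcal K(\tilde\theta)=O_P(1/T)$. If $\tilde\theta$ replaces $\hat\theta$ in $\mathrm{DIC}_1$, then $\mathrm{DIC}_0-\mathrm{DIC}_1=O_P(1)$. The Bayes factor of MS-STGARCH against MS-GARCH tends to zero in probability.*

*Proof.* See Appendix D.

## 6 Conclusion

Under Assumptions 1 and 2 and Condition (N), the integral $\int\gamma^{-2}d\mu$ decides whether the posterior mean has the parametric rate under symmetry. When the integral is infinite, DIC favours MS-STGARCH by a diverging margin although its plug-in forecasts are worse. The defect lies in averaging the coordinates separately, and Theorem 5.3 removes it without a new MCMC run.

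The results are asymptotic and concern the exact posterior. They do not dispute the presence of leverage in the S&P 500 data of [1]. The prior intervals used there are not reported, and a slope interval bounded away from zero falls under case (i) of our theorems. Returns with infinite variance, and models in which only some regimes are symmetric, are not treated here.

## Appendix A

**Proof of Remark 3.1.** The vector of true variances satisfies $H_{t+1}^0=a_0^0+A_tH_t^0$, where $a_0^0$ is the vector of intercepts and $A_t=\varepsilon_t^2a^0e_{Z_t}'+\operatorname{diag}b^0$.

Stack the vectors $E[A_n\cdots A_1\mathbf 1\mid Z_{n+1}=k]$ into $m_n$. Conditioning on $Z_n$ gives $m_n=Cm_{n-1}$. Hence $X_n=\|A_n\cdots A_1\|$ has a geometrically decreasing mean. Since $\|A_t\|$ is at most a constant times $1+\varepsilon_t^2$, the moment $EX_n^2$ grows at most geometrically. By Hölder's inequality,

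$$EX_n^{1+s}\le(EX_n)^{1-s}(EX_n^2)^s,$$

which decreases geometrically for small $s>0$.

The series $H_t^0=\sum_{n\ge0}A_{t-1}\cdots A_{t-n}a_0^0$ therefore converges in $L^{1+s}$ and gives the stationary solution. It is a function of the ergodic sequence $(\varepsilon_t^2,Z_t)$, which yields ergodicity and the symmetry. ∎

## Appendix B

**Proof of Theorem 3.1.** We combine the forgetting of the filter, familiar from Douc et al. [5], with the fractional-power bound of Francq and Zakoïan [7]. We use two standard results.

- Averages of a stationary ergodic sequence of random continuous functions on a compact metric space converge uniformly and almost surely to their mean, if the supremum norm is integrable [13, Section 2].
- Stationary ergodic square-integrable martingale differences satisfy the central limit theorem [2].

The letter $M$ denotes a constant that may change, $\bar b<1$ bounds all $b_j$, and $\mathcal F_t=\sigma(y_s:s\le t)$. The symbol $\partial$ denotes differentiation in $\vartheta$ at fixed $\gamma$, extended by continuity to zero slopes.

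### Step 1. The filter and the starting values

The stationary variances are

$$H_{j,t}=\sum_{k\ge0}b_j^k\big\{a_{0j}+a_jy_{t-1-k}^2-u_jg_{\gamma_j}(y_{t-1-k})\big\}.\tag{B.1}$$

Since $|g_\gamma(y)|\le|y|^3/2$, these series and their first two derivatives are continuous in $(\vartheta,\gamma)$. They are bounded on $\Theta$ by stationary variables with a logarithmic moment, and hence by $e^{o(|t|)}$ almost surely.

Let $\Theta_\epsilon$ be the part of $\Theta$ where all $p_{ij}\ge\epsilon$. Put $x_{j,t}=\log\varphi(y_t;H_{j,t})$. Regard $\xi_t=(\log\alpha_j^{(t)})_j$ modulo constant vectors, with norm $\max_j\xi_j-\min_j\xi_j$. Then (3.1) becomes

$$\xi_{k,t+1}=\log\sum_jp_{jk}e^{\xi_{j,t}+x_{j,t}},\qquad \ell_t=\log\sum_je^{\xi_{j,t}+x_{j,t}}-\log\sum_je^{\xi_{j,t}}.\tag{B.2}$$

On $\Theta_\epsilon$ both maps have bounded derivatives of orders one to three in $(\xi,x,P)$. The Jacobian of the first map in $\xi$ is the stochastic matrix

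$$B_t(k,j)=\frac{p_{jk}\beta_{j,t}}{\sum_ip_{ik}\beta_{i,t}},\qquad \epsilon\beta_{j,t}\le B_t(k,j)\le\beta_{j,t}/\epsilon .\tag{B.3}$$

By the lower bound, it contracts the norm by the factor $1-\epsilon$.

Take two starting points $(H_m,\xi_m)$ at time $m$. Suppose that $H_m$ is bounded away from zero, and that both points and their first two derivatives are $e^{o(|m|)}$. Interpolate linearly between them with a parameter $\tau\in[0,1]$. Let $\mathcal D$ be a derivative of order at most two in $\vartheta$ and at most one in $\tau$.

Then $\mathcal Dx_t$ is bounded by $e^{o(|m|+|t|)}$, with an extra factor $(1+t-m)^2\bar b^{\,t-m}$ if $\mathcal D$ involves $\tau$. Also, $\mathcal D\xi_{t+1}-B_t\mathcal D\xi_t$ is a polynomial with bounded coefficients in derivatives of $x_t$ and lower derivatives of $\xi_t$. If $\mathcal D$ involves $\tau$, so does some factor of each monomial.

Induction on the order now bounds $\mathcal D\xi_t$ and $\mathcal D\ell_t$ by $e^{o(|m|+|t|)}$, uniformly on $\Theta_\epsilon$. When $\mathcal D$ involves $\tau$, the bound is $\varrho^{t-m}e^{o(|m|+|t|)}$ for some $\varrho<1$. Integrating over $\tau$ gives the latter bound for the difference between the two runs.

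Apply this first to the runs that use (B.1) and start from $\xi=0$ at times $m$ and $m-1$. As $m\to-\infty$ they converge uniformly with two derivatives. This defines the stationary $\ell_t$, and makes $\ell_t,\partial\ell_t,\partial^2\ell_t$ continuous in $(\vartheta,\gamma)$.

Next compare the stationary run with the one defining $L_T$. We obtain

$$\sup_T\sup_{\Theta_\epsilon}\Big|\partial^k\Big(L_T-\sum_{t\le T}\ell_t\Big)\Big|<\infty\quad\text{a.s.},\qquad k=0,1,2.\tag{B.4}$$

The argument is pathwise, so the starting values may be random.

The probabilities $\Pr(Z_t=j\mid\mathcal F_{t-1})$ satisfy (3.1) at the truth and are bounded below. By contraction they equal the stationary filter. Thus $f_t^0$ is the true conditional density.

### Step 2. Integrable bounds

Work on $\{\theta\in\Theta:|\psi-\psi^0|\le\delta\}$ with $\delta$ small. The coefficient of $y_{t-1}^2$ in (2.1) is bounded below, so $H_{j,t}\ge(1+b_j^ky_{t-1-k}^2)/M$ for every $k$. Hence

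$$b_j^ky_{t-1-k}^2/H_{j,t}\le M\,(b_j^ky_{t-1-k}^2)^s,\qquad 0<s\le1 .\tag{B.5}$$

It follows that $|\partial H_{j,t}|/H_{j,t}$ and $|\partial^2H_{j,t}|/H_{j,t}$ are at most

$$W_t=M\sum_{k\ge0}(1+k)^2\,\bar b^{\,ks}\,(1+|y_{t-1-k}|)^{1+3s}.$$

By Remark 3.1 we can fix $s\in(0,1)$ so that $W_t\in L^p$ for some $p>2$.

Put $\chi_j=y_t^2/H_{j,t}$ and $\Xi_t=M+\sup_\theta(\log^+H_{Z_t,t}+\chi_{Z_t})$, the supremum being over the present neighbourhood. Comparing regime $j$ with regime $Z_t$ in (3.1) gives $\beta_{j,t}\le\min\{1,e^{(\Xi_t-\chi_j)/2}\}$. Thus $\beta_{j,t}(1+\chi_j)^2\le M(1+\Xi_t)^2$, and

$$1+\sum_j\beta_{j,t}\big(|\partial x_{j,t}|^2+|\partial^2x_{j,t}|\big)\le U_t^2,\qquad U_t=MW_t(1+\Xi_t).\tag{B.6}$$

Choose $n$ with $1/n+1/p\le1/2$. We have $\chi_{Z_t}\le\varepsilon_t^2\max_jH_{j,t}^0/H_{j,t}$. By (B.5) with exponent $1/n$,

$$H_{j,t}^0/H_{j,t}\le M+M\sum_{k\ge0}\big(b_j^0\,b_j^{1/n-1}\big)^k|y_{t-1-k}|^{2/n}.$$

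For small $\delta$ the base of the power is uniformly below one. So $\Xi_t\in L^n$ and $U_t\in L^2$.

Along any direction, the first derivative of $\xi_{k,t+1}$ is the $B_t(k,\cdot)$-mean of the first derivative of $\xi_{j,t}+x_{j,t}+\log p_{jk}$. The second derivative is the mean of the second derivative plus the variance of the first. By (B.3) and (B.6),

$$\|\partial\xi_{t+1}\|\le(1-\epsilon)\|\partial\xi_t\|+MU_t,$$

$$\|\partial^2\xi_{t+1}\|\le(1-\epsilon)\|\partial^2\xi_t\|+M(\|\partial\xi_t\|^2+U_t^2).$$

Iterate these inequalities from the remote past, and differentiate the second formula of (B.2) in the same way. This gives

$$E\sup|\partial\ell_t|^2<\infty,\qquad E\sup|\partial^2\ell_t|<\infty .\tag{B.7}$$

### Step 3. Identification

We first prove the following fact.

(M) *If $H_{i,t}(\theta)=H_{j,t}^0$ with positive probability, then $u_i=0$ and $(a_{0i},a_i,b_i)=(a_{0j}^0,a_j^0,b_j^0)$.*

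Given $\mathcal F_{t-3}$, the difference is a real analytic function of $(y_{t-1},y_{t-2})$, and this pair has a density. So the function vanishes identically for some past. Its odd part in $y_{t-1}$ gives $u_i=0$. The quadratic terms give $a_i=a_j^0$ and $b_i=b_j^0$. Then (B.1) gives equality of the intercepts.

In particular, the $H_{j,t}^0$ are distinct almost surely. For distinct $H_j$, the $2K$ functions $\varphi(\cdot;H_j)$ and $\partial_H\varphi(\cdot;H_j)$ are linearly independent, as their decay rates at infinity show. Consequently, for a constant matrix $N$,

$$\beta_t^{0\,\prime}N=0\ \text{ a.s.}\quad\Longrightarrow\quad N=0 .\tag{B.8}$$

We claim that, for every $\delta>0$,

$$\inf\{\mathcal K(\theta):\ \theta\in\Theta,\ |\vartheta|\ge\delta,\ \text{all }p_{ij}>0\}>0 .\tag{B.9}$$

Otherwise there are such points $\theta_n\to\theta$ with $\mathcal K(\theta_n)\to0$. By Pinsker's inequality, along a subsequence, $\int|f_t(y;\theta_n)-f_t^0(y)|\,dy\to0$ almost surely for $t=0,1$. Every limit point $\alpha$ of $\alpha^{(t)}(\theta_n)$ therefore satisfies

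$$\sum_i\alpha_i\varphi(\cdot;H_{i,t}(\theta))=f_t^0 .$$

The true weights are positive, so each $H_{j,t}^0$ equals some $H_{i,t}(\theta)$. By (M), $u=0$ and the regimes of $\theta$ are a permutation of the true ones. By Assumption 2 the permutation is the identity.

Hence $\alpha^{(t)}(\theta_n)$ converges to the true filter. Passing to the limit in (3.1) gives $\beta_0^{0\,\prime}(P-P^0)=0$, so $P=P^0$ by (B.8). Thus $\vartheta=0$, a contradiction.

### Step 4. The score

At $\vartheta=0$ write $\partial\ell_t=(\sigma_{\psi,t},\sigma_{1,t}(\gamma_1),\dots,\sigma_{K,t}(\gamma_K))$. Let $\mathbf S_T=T^{-1/2}\sum_{t\le T}\partial\ell_t$ and $\mathbf I(\gamma)=E[\partial\ell_t\,\partial\ell_t']$.

Every finite linear combination of these scores has the form

$$\frac1{f_t^0(y_t)}\sum_k\Big[\dot\alpha_k\,\varphi(y_t;H_{k,t}^0)+\alpha_k^{(t)}\dot H_k\,\partial_H\varphi(y_t;H_{k,t}^0)\Big].\tag{B.10}$$

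Here the dotted derivatives are $\mathcal F_{t-1}$-measurable and $\sum_k\dot\alpha_k=0$. So the combination is a martingale difference. Likewise $\partial^2f_t$ integrates to zero, and (B.7) gives $E\partial^2\ell_t=-\mathbf I(\gamma)$ at $\vartheta=0$.

Under $y\mapsto-y$ the score $\sigma_{\psi,t}$ is even and each $\sigma_{j,t}(\gamma)$ is odd. Hence $\mathbf I(\gamma)$ is block diagonal. It is continuous by (B.7).

By linear independence, the conditional second moment of (B.10) is almost surely a positive definite form in $(\dot\alpha,\dot H)$. If a sequence of combinations tends to zero in $L^2$, its coefficients therefore tend to zero in probability.

Now subtract from $\sigma_{j,t}(\gamma)$ any combination of scores $\sigma_{i,t}(\gamma')$ with $i\ne j$. The coefficient $\dot H_j$ is always the same nonzero variable $-\sum_k(b_j^0)^kg_\gamma(y_{t-1-k})$. So $\sigma_{j,t}(\gamma)$ lies outside the closed span of those scores. This proves that $I(\gamma)$ is positive definite, and gives the conditional variance statement in (a).

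If a combination of the $\psi$-scores vanishes, then $\dot\alpha=\dot H=0$ at all times. Equation (2.2) gives $\dot a_{0j}+\dot a_jy_t^2+\dot b_jH_{j,t}^0=0$. All three constants vanish, because $y_t$ has a conditional density and $H_{j,t}^0$ is not constant. Equation (3.1) gives $\beta_t^{0\,\prime}\dot P=0$, so $\dot P=0$. Thus $I_\psi$ is positive definite.

The martingale central limit theorem gives convergence of the finite-dimensional laws of $\mathbf S_T$. For tightness, the inequality $|\tanh x-x\operatorname{sech}^2x|\le\min(1,|x|^3)\le|x|^{1+s}$ yields

$$|\partial_\gamma g_\gamma(y)|\le\gamma^{s-1}|y|^{3+s}.$$

The score $\sigma_{j,t}(\gamma)$ is linear in the function $g_\gamma$, with coefficients that do not involve $\gamma$. The first-derivative bounds of Step 2 therefore apply with $\partial_\gamma g_\gamma$ in place of $g_\gamma$ and $\gamma^{s-1}W_t$ in place of $W_t$. Hence $\partial_\gamma\sigma_{j,t}(\gamma)$ is a martingale difference of the form (B.10), with $L^2$ norm at most $M\gamma^{s-1}$.

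Choose $p'\in(1,2]$ with $p'(1-s)<1$. Then

$$\sup_TE\int_0^\Gamma|\partial_\gamma S_{j,T}(\gamma)|^{p'}d\gamma<\infty .$$

Hölder's inequality and the Arzelà–Ascoli theorem give tightness in $C[0,\Gamma]$. This proves (a).

### Step 5. Parts (b) and (c)

At fixed $\gamma$, the segment from $0$ to $\vartheta$ stays in the parameter set. By (B.4), (B.7) and the uniform ergodic theorem, $T^{-1}\partial^2L_T$ converges uniformly near $\vartheta=0$ to the continuous function $E\partial^2\ell_t$. Taylor's formula gives the expansion of $\Lambda_T$. Taking expectations in Taylor's formula for $\ell_t$ gives that of $\mathcal K$.

The eigenvalues of $\mathbf I(\gamma)$ are bounded below by compactness. So the same argument gives (c) on $|\vartheta|\le\delta$, for a small fixed $\delta$.

For $|\vartheta|\ge\delta$, obtain $\theta_\epsilon\in\Theta_\epsilon$ by replacing $P$ with $(1-K\epsilon)P+\epsilon\mathbf 1\mathbf 1'$. The likelihood is a homogeneous polynomial of degree $T-1$ in $P$ with nonnegative coefficients. Therefore

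$$L_T(\theta)\le L_T(\theta_\epsilon)-T\log(1-K\epsilon).$$

The bound $|\ell_t|\le M(1+y_t^2+\sup_{\theta,j}\log^+H_{j,t})$ is integrable, so $\Lambda_T/T\to-\mathcal K$ uniformly on $\Theta_\epsilon$. Apply (B.9) with $\delta/2$ and take $\epsilon$ small. Almost surely, for large $T$, we get $\Lambda_T\le-\kappa_1T$ on $|\vartheta|\ge\delta$, with $\kappa_1>0$. Since $\vartheta$ is bounded, (c) follows. ∎

## Appendix C

Put $h=T^{-1/2}$ and $z=(\zeta,v)$, so that $\zeta=(\psi-\psi^0)/h$ and $v_j=c_j\gamma_j/h$. Let

$$N_k=\int\min(1,h/\gamma)^k\,\mu(d\gamma),\qquad k=1,2 .$$

Then $r_T=N_2/N_1^2$ and $N_2\le N_1$, and $N_k\ge(h/\Gamma)^k$ for large $T$.

**Proof of Theorem 4.1.**

### Step 1. The size of $r_T$

By monotone convergence, $N_k/h^k\to\int\gamma^{-k}d\mu$. This proves (i).

If $\int\gamma^{-2}d\mu=\infty$, use the Cauchy–Schwarz bound $N_1\le\mu((0,\delta])^{1/2}N_2^{1/2}+h/\delta$. Letting $T\to\infty$ and then $\delta\to0$ shows that $r_T\to\infty$.

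If $\int\gamma^{-1}d\mu=\infty$, then $hr_T\le h/N_1\to0$. Otherwise $hr_T\le\Gamma^2N_2/h\to0$ by dominated convergence. So $r_T=o(\sqrt T)$ in every case.

### Step 2. Limits of the rescaled prior

For each regime define three measures on the pairs $(\gamma,v)\in[0,\Gamma]\times\mathbb R$, the second of them signed:

$$\begin{aligned}
m_{j,T}(f)&=N_1^{-1}\int\mu(d\gamma)\int_{J_j}f(\gamma,c\gamma/h)\,dc,\\
m^c_{j,T}(f)&=N_2^{-1}\int\mu(d\gamma)\int_{J_j}c\,f(\gamma,c\gamma/h)\,dc,\\
m^\gamma_{j,T}(f)&=h^{-1}\int\mu(d\gamma)\int_{J_j}\gamma\,f(\gamma,c\gamma/h)\,dc .
\end{aligned}$$

Integration over $|c|\le nh/\gamma$ shows that, for $n\ge1$,

$$\text{each has total variation at most }Mn^2\text{ on }\{|v|\le n\}.\tag{C.1}$$

This remains true with any fixed bounded interval in place of $J_j$.

Let $f$ be continuous with Gaussian decay in $v$, uniformly in $\gamma$. Put

$$k_1f(\gamma,x)=(1\vee x)\int_{J_j}f(\gamma,cx)\,dc,\qquad k_2f(\gamma,x)=(1\vee x)^2\int_{J_j}c\,f(\gamma,cx)\,dc .$$

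These functions extend continuously to the compact space $[0,\Gamma]\times[0,\infty]$. Their values at $x=\infty$ are $\int f\,dv$ and $\int vf\,dv$.

Let $\lambda_{k,T}$ be the law of $(\gamma,\gamma/h)$ under the probability measure $N_k^{-1}\min(1,h/\gamma)^k\mu(d\gamma)$. Then $m_{j,T}(f)=\lambda_{1,T}(k_1f)$ and $m^c_{j,T}(f)=\lambda_{2,T}(k_2f)$.

Every subsequence has a further subsequence along which $\lambda_{k,T}$ converges weakly to a probability measure $\lambda_k$, for $k=1,2$. Fix one. Along it the three measures converge, on the functions $f$ above, to

$$m_j(f)=\lambda_1(k_1f),\qquad m_j^c(f)=\lambda_2(k_2f),\qquad m_j^\gamma=\mu\otimes dv .$$

The last limit follows by dominated convergence. By (C.1) and the Stone–Weierstrass theorem, products of these measures over the regimes also converge on continuous functions with Gaussian decay.

### Step 3. Posterior integrals

Near $\psi^0$ the prior density of $(\psi,c)$ is $\pi(\psi)\prod_j\mathbf 1\{c_j\in J_j(a_j)\}$. Here $\pi$ is continuous and positive, and $J_j(a)$ is defined like $J_j$ with $a$ in place of $a_j^0$.

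Put $Q_T=z'\mathbf S_T(\gamma)-\frac12z'\mathbf I(\gamma)z$. If $F$ is $1$ or a coordinate of $z$, we claim that

$$h^{-q}N_1^{-K}\int Fe^{\Lambda_T}d\Pi=\pi(\psi^0)\int Fe^{Q_T}\,d\zeta\prod_idm_{i,T}+o_P(1).\tag{C.2}$$

We claim the same with any one of the following changes:

- $F=\Lambda_T$ on the left and $F=Q_T$ on the right;
- an extra factor $c_jN_1/N_2$ on the left, and $m^c_{j,T}$ in place of $m_{j,T}$;
- an extra factor $\gamma_jN_1/h$ on the left, and $m^\gamma_{j,T}$ in place of $m_{j,T}$.

To prove this, split the integral into three regions.

On $|\vartheta|>\delta$, Theorem 3.1(c) makes the integral exponentially small, while the normalizing factors are polynomially bounded in $T$.

On $|\vartheta|\le\delta$, $|z|>n$, the prior density is bounded. Theorem 3.1(c) and (C.1) bound the contribution by a tight factor times a number that tends to zero as $n\to\infty$. The same holds for the tail on the right of (C.2). For $F=\Lambda_T$ we use that $|x|e^{x/2}$ is bounded on every half-line $x\le M$.

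On $|z|\le n$, Theorem 3.1(b) lets us replace $\Lambda_T$ by $Q_T$, and continuity lets us replace $\pi(\psi)$ by $\pi(\psi^0)$. It remains to replace $J_i(a_i)$ by $J_i$. Their symmetric difference has length $O(h)$ and stays away from zero. On it, $|v_i|\le n$ forces $\gamma_i\le Mh$. The affected pairs $(\gamma_i,c_i)$ thus have $\mu\otimes dc$ measure $O(h)\,\mu((0,Mh])=O(hN_2)$. This contributes $O_P(h)$ under each of the three normalizations, and the claim is proved.

The right sides of (C.2) are functionals $\Psi_T(\mathbf S_T)$. By Step 2, $\Psi_T(s_T)\to\Psi(s)$ whenever continuous functions $s_T$ converge uniformly to $s$, where $\Psi$ uses the limit measures. The extended continuous mapping theorem [14, Theorem 18.11] gives joint convergence in law. The integral over $\zeta$ factors out, because $\mathbf I$ is block diagonal.

Put $G(\gamma,v)=\exp\{v'S(\gamma)-\frac12v'I(\gamma)v\}$ and

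$$D=\int G\prod_idm_i,\qquad D_j^c=\int G\,dm_j^c\prod_{i\ne j}dm_i,\qquad D_j^\gamma=\int G\,dm_j^\gamma\prod_{i\ne j}dm_i .$$

Both $D$ and $D_j^\gamma$ are strictly positive. Taking ratios gives, jointly,

$$\frac{N_1}{N_2}\hat c_j\Rightarrow\frac{D_j^c}{D},\qquad \frac{N_1}{h}\hat\gamma_j\Rightarrow\frac{D_j^\gamma}{D},\qquad \frac{\hat u_j}{hr_T}\Rightarrow\frac{D_j^cD_j^\gamma}{D^2}.\tag{C.3}$$

The initial subsequence was arbitrary. So along the full sequence $\hat u=O_P(hr_T)$, and

$$E[z\mid Y],\qquad E[\Lambda_T\mid Y],\qquad \frac{E[\gamma_j\zeta\mid Y]}{E[\gamma_j\mid Y]}\qquad\text{are all }O_P(1).\tag{C.4}$$

In particular, $\hat\psi-\psi^0=O_P(h)$.

### Step 4. The limit does not vanish

Assume $\int\gamma^{-2}d\mu=\infty$ and (N). It suffices to show that, in each subsequential limit, some $D_j^c$ is nonzero almost surely.

We have $\lambda_{2,T}(\gamma>\delta)\le h^2/(\delta^2N_2)\to0$, so $m_j^c$ is carried by $\gamma=0$. Hence $D_j^c$ depends on the function $S_j$ only through $S_j(0)$, and

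$$\frac{\partial D_j^c}{\partial S_j(0)}=\int G\,v_j\,dm_j^c\prod_{i\ne j}dm_i .$$

For positive $f$ and finite $x$,

$$k_2(vf)(\gamma,x)=(1\vee x)^2\,x\int_{J_j}c^2f(\gamma,cx)\,dc,$$

and the value at $x=\infty$ is $\int v^2f\,dv$. So $v\,m_j^c$ is a nonnegative measure, and it is nonzero if $\lambda_2(x>0)>0$.

Suppose that $\lambda_2(x>0)>0$. Then $D_j^c$ is strictly increasing in $S_j(0)$. Given the other functions $S_i$, at most one value of $S_j(0)$ makes it vanish. By Theorem 3.1(a), $\Pr(D_j^c=0)=0$.

This case always occurs under the second alternative in (N). Indeed, $\mu([h,2h])\ge\mu((0,h))/M$ for small $h$. So $\lambda_{2,T}(x\ge1)$ is bounded below, and $\lambda_2(x\ge1)>0$ by the portmanteau theorem.

In the remaining case $\lambda_2$ is the point mass at $(0,0)$, and the first alternative in (N) must hold. Then $m_j^c$ is a point mass of weight $\frac12\{(c_j^+)^2-(c_j^-)^2\}$. This weight is nonzero for some $j$, and so is $D_j^c$. ∎

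**Proof of Theorem 4.2.** For the uniform law, $N_1\sim h\log T/(2\Gamma)$ and $N_2\sim2h/\Gamma$.

The sets $\{\gamma>\delta\}$ and $\{x\le n\}$ have $\lambda_{1,T}$-mass $O(1/\log T)$. Thus $\lambda_1$ is the point mass at $(0,\infty)$ and $m_j=\delta_0\otimes dv$.

The substitution $\gamma=hx$ gives $\lambda_2=\delta_0\otimes\frac12(1\vee x)^{-2}dx$. Therefore

$$m_j^c(f)=\frac12\int_{J_j}\int_0^\infty c\,f(0,cx)\,dx\,dc=\frac{c_j^+}2\int_0^\infty f(0,v)\,dv-\frac{c_j^-}2\int_{-\infty}^0f(0,v)\,dv .$$

No subsequence is needed.

Now $\int G(\gamma,v)\,dv=(2\pi)^{K/2}\omega(\gamma)$, and $G(0,\cdot)/D$ is the normal density with mean $I(0)^{-1}S(0)$ and covariance $I(0)^{-1}$. Hence $D_j^c/D=V_j/2$ and $D_j^\gamma/D=R_j/\Gamma$. Substituting in (C.3) proves the convergence.

Finally, $I(0)^{-1}S(0)$ is centred normal with covariance $I(0)^{-1}$. The argument of $\Phi$ in $V_j$ is therefore standard normal, and $V_j$ is uniform on $J_j$. ∎

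## Appendix D

**Proof of Theorems 5.1 and 5.2.** In either model, (5.1) reads

$$\mathrm{DIC}+2L_T^0=2\Lambda_T(\hat\theta)-4E[\Lambda_T\mid Y].\tag{D.1}$$

For MS-GARCH, repeat the proof of (C.2) with $u=0$ and only the integral over $\zeta$. The posterior mean of $\zeta$ is $I_\psi^{-1}S_{\psi,T}+o_P(1)$. So its forecast loss is $O_P(1/T)$, and

$$\mathrm{DIC}_0+2L_T^0=2q-S_{\psi,T}'I_\psi^{-1}S_{\psi,T}+o_P(1)=O_P(1).\tag{D.2}$$

*Parts (ii).* By Theorem 4.1, the coordinates of $\hat\theta$ satisfy $\hat\vartheta=o_P(1)$, $\hat\zeta=O_P(1)$ and $|\hat v|=\sqrt T\,|\hat u|\asymp_Pr_T\to\infty$. Theorem 3.1(b), (C.4), (D.1) and (D.2) give

$$\mathrm{DIC}_0-\mathrm{DIC}_1=T\,\hat u'I(\hat\gamma)\hat u+o_P(r_T^2),\qquad 2T\,\mathcal K(\hat\theta)=T\,\hat u'I(\hat\gamma)\hat u+o_P(r_T^2).$$

The eigenvalues of $I(\gamma)$ are bounded above and away from zero. Both orders and (5.2) follow.

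*Parts (iii).* By Theorem 4.2, $\hat\gamma\to0$ in probability and $(\log T)^2\hat u_j\Rightarrow4V_jR_j$ jointly. Insert these limits in the last display.

*Parts (i).* Here $\hat z=O_P(1)$, which gives both upper bounds. Put $\mu_k=\int\gamma^{-k}d\mu$. Along the full sequence the limit measures are

$$m_j=\mu_1^{-1}\gamma^{-1}\mu(d\gamma)\,dv,\qquad m_j^c=\mu_2^{-1}\gamma^{-2}\mu(d\gamma)\,v\,dv .$$

By (C.3), $(\hat\gamma,\hat v)\Rightarrow(\gamma^*,v^*)$, where

$$\gamma_j^*=\frac{D_j^\gamma}{\mu_1D},\qquad v_j^*=\frac{\mu_2D_j^cD_j^\gamma}{\mu_1^2D^2}.$$

The terms in $\zeta$ are the same in both models and cancel. Thus

$$\mathrm{DIC}_1-\mathrm{DIC}_0\Rightarrow2\log G(\gamma^*,v^*)-\frac4D\int G\log G\prod_jdm_j .$$

The limit is a continuous functional of $(S_1,\dots,S_K)$. We evaluate it at the zero function. There $D_j^c=0$ by the symmetry $v\mapsto-v$, so the first term vanishes. Under the weight $G$, at any fixed $\gamma$, the variable $-2\log G$ is $\chi^2_K$. So the value of the functional is $2K>0$.

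A centred Gaussian element of a separable Banach space gives positive probability to every ball about zero. The limit is therefore positive with positive probability, and $\liminf\Pr(\mathrm{DIC}_0<\mathrm{DIC}_1)>0$. ∎

**Proof of Theorem 5.3.** Each $\tilde a_{ij}$ lies in $\mathcal A_{ij}$, so $\tilde\theta\in\Theta$. By (C.4), $\tilde\psi-\psi^0=O_P(h)$ and

$$\tilde u_j=\tilde c_j\hat\gamma_j=E[c_j\gamma_j\mid Y]=h\,E[v_j\mid Y]=O_P(h).$$

Theorem 3.1(b) gives $\mathcal K(\tilde\theta)=O_P(1/T)$ and $\Lambda_T(\tilde\theta)=O_P(1)$. The statement on DIC follows from (C.4), (D.1) and (D.2).

By (C.2), $\int e^{\Lambda_T}d\Pi\asymp_Ph^qN_1^K$. The corresponding integral for MS-GARCH is $\asymp_Ph^q$. The Bayes factor is therefore $\asymp_PN_1^K$, and $N_1\to0$ by dominated convergence. ∎
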